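# The shape of the set of pure phases of a rapidly mixing spin system

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayes showed that the Glauber dynamics mixes in $O(n\log n)$ steps when the influence matrix has Euclidean operator norm at most $1-\varepsilon$. He also pointed out that, on an infinite graph, this condition leaves room for more than one Gibbs measure. We determine exactly how much room.

For permissive systems with finitely many spins on a locally finite graph, operator norm less than $1$ forces the pure phases (extremal Gibbs measures) to form a *cell-like* compact space. In particular they form a connected set, so there is either one pure phase or a continuum of them. The same holds for permissive systems with bounded degrees and bounded weights whose relaxation time is $O(n)$, uniformly over finite regions and boundary conditions.

Conversely, for every fugacity $0<\lambda\le 10^{-6}$, every cell-like compact metrizable space is the space of pure phases of the hard core model on some bounded-degree graph for which Hayes's condition holds. Thus the pure phases can form an interval, a disc or the pseudo-arc, but never two points or a circle.

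## 1 Introduction

Let $G=(V,E)$ be a countably infinite, locally finite graph, and let $Q$ be a finite set of spins. A spin system prescribes the distribution of the spins in each finite region, given the spins outside. A *Gibbs measure* is a distribution on $Q^V$ obeying all of these prescriptions. The Gibbs measures form a compact convex set, whose extreme points are the *pure phases*. We write $\mathcal E$ for the space of pure phases, with the topology of convergence of finite marginals. All our systems will be *permissive*, meaning that every boundary condition can be legally extended to every finite region. Examples are the Ising model, the hard core model, and colorings with more colors than the maximum degree.

The influence matrix $R$ records how far a change of spin at one site can move the conditional distribution at another. Dobrushin [9] proved that the Gibbs measure is unique when the row sums of $R$ are at most $1-\varepsilon$. Hayes [15] proved that a bound $\|R\|\le1-\varepsilon$ on the $\ell_2$ operator norm suffices for $O(n\log n)$ mixing of the Glauber dynamics. On $\mathbb Z^d$, rapid mixing in all regions and under all boundary conditions implies uniqueness [25, 11]. Hayes closes his paper by observing that on general graphs his condition does not.

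EXAMPLE: THE ISING MODEL ON A TREE. On the $\Delta$-regular tree, $\|R\|<1$ up to an inverse temperature of order $1/\sqrt\Delta$, while uniqueness fails at order $1/\Delta$. Between these values the dynamics is fast under every boundary condition (see [1, 20] for the sharp range), and yet there are uncountably many pure phases [4].

What, then, does Hayes's condition say about the Gibbs measures? Could such a system have exactly two pure phases, as the low-temperature Ising model on $\mathbb Z^2$ does? Could it have a circle of them? Or must non-uniqueness always look as it does on a tree?

The answer is a class of spaces from geometric topology. A nonempty compact metrizable space $K$ is *cell-like* if every continuous map from $K$ to an open subset $U$ of a Euclidean space is homotopic, within $U$, to a constant map. Such spaces are also said to have *trivial shape* [19]; we allow them to be infinite-dimensional. They are connected, as one sees by taking $U=\mathbb R\setminus\{0\}$. Contractible compact metric spaces are cell-like, and so are the closed $\sin(1/x)$ curve and the pseudo-arc [3], which contains no arc at all. Spheres are not.

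Our main result is the following. Precise definitions appear in Section 2.

**Theorem 1.** *For a topological space $K$, the following are equivalent.*

1. *$K$ is cell-like.*
2. *$K$ is homeomorphic to the space of pure phases of a permissive spin system with $\|R\|<1$.*
3. *$K$ is homeomorphic to the space of pure phases of a permissive spin system with bounded degrees, bounded weights and a uniform spectral gap.*
4. *For every $0<\lambda\le10^{-6}$, $K$ is homeomorphic to the space of pure phases of the hard core model with fugacity $\lambda$ on some connected graph of maximum degree at most $201/\lambda$, for which $\|R\|\le40\sqrt\lambda$.*

So rapid mixing replaces Dobrushin's conclusion, that $\mathcal E$ is a point, by the conclusion that $\mathcal E$ has the shape of a point. It imposes no other topological restriction. The strict inequality $\|R\|<1$ is needed, since an Ising chain with $\|R\|=1$ can have disconnected $\mathcal E$ (Remark 9).

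The closest earlier work is of three kinds. First, Berger, Kenyon, Mossel and Peres [1] showed that a spectral gap on a bounded-degree graph forces decay of point-to-set correlations. This is the principle that a gap makes an individual Gibbs measure pure, and we use versions of it below. Our concern is how the pure phases fit together.

Second, uncountable families of pure phases have been constructed for particular models, on trees [4, 13] and, following Series and Sinai [23], on hyperbolic lattices at low temperature [7, 26]. Jiang and Lang [17] proved that the free Potts state on a regular tree is either pure or has uncountably many pure components.

Third, Israel and Phelps [16] realized arbitrary metrizable simplices as sets of translation-invariant equilibrium states, using interactions of infinite range. We know of no earlier characterization of the spaces of pure phases that are compatible with a mixing hypothesis.

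Section 2 proves that $\mathcal E$ is cell-like, by moving the boundary condition continuously to a fixed one without ever creating a mixture of phases. Section 3 proves the converse, by building a hard core model which computes prescribed continuous functions of the information arriving from infinity. Section 4 collects some consequences.

## 2 Main Results

A function on $Q^V$ is *local* if it depends on finitely many spins. Let $\mathcal P$ be the space of probability measures on $Q^V$, in which $\nu_n\to\nu$ if $\nu_n(f)\to\nu(f)$ for all local $f$. It is compact and metrizable. We write $\Lambda_n\uparrow V$ for an increasing sequence of finite sets with union $V$.

**Definition 2.** A *spin system* assigns a weight function $w_A:Q^A\to[0,\infty)$ to each clique $A$ of $G$. For finite $\Lambda$ and $\omega\in Q^V$, let $\pi_\Lambda^\omega$ be the distribution on configurations agreeing with $\omega$ outside $\Lambda$ given by
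$$\pi^\omega_\Lambda(\sigma)\propto\prod_{A\cap\Lambda\ne\emptyset}w_A(\sigma_A).$$
The system is *permissive* if the normalizing constant is always positive; we assume this throughout. A configuration is *feasible* if all its weights are positive.

We view $\pi_\Lambda$ as a Markov kernel, so that $(\pi_\Lambda f)(\omega)=\pi^\omega_\Lambda(f)$, and write $\pi_v$ for $\pi_{\{v\}}$. A measure $\mu$ is *Gibbs* if $\mu\pi_\Lambda=\mu$ for all finite $\Lambda$.

Gibbs measures are supported on feasible configurations. We use the following standard facts [14, Chapters 4 and 7], where $\Lambda_n\uparrow V$.

* **(G1)** For any $\nu_n\in\mathcal P$, every limit point of $\nu_n\pi_{\Lambda_n}$ is Gibbs. Pure phases exist.
* **(G2)** A Gibbs measure is pure if and only if it is trivial on the tail $\sigma$-field. Distinct pure phases are mutually singular.
* **(G3)** If $\mu$ is pure, then $\pi^\omega_{\Lambda_n}\to\mu$ for $\mu$-almost every $\omega$.

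**Definition 3.** The *influence* $R_{ij}$ is the largest variation distance between the laws of the spin at $i$ under $\pi_i^x$ and $\pi_i^y$, over all $x,y\in Q^V$ which agree outside $j$. We write $\|R\|$ for the operator norm of $R$ on $\ell_2(V)$.

In [15] the maximum is over feasible pairs only. This makes no difference when the weights are positive, and the bounds given there for the hard core model and for colorings remain valid for all pairs.

**Definition 4.** A system has *bounded weights* if all nonzero values of all the $w_A$ lie in one interval $[b,1/b]$ with $b>0$. It has a *uniform spectral gap* if there is a constant $C$ such that, for all finite $\Lambda$, feasible $\omega$ and local $f$,
$$\operatorname{Var}_{\pi_\Lambda^\omega}(f)\le C\sum_{v\in\Lambda}\pi_\Lambda^\omega\big((f-\pi_vf)^2\big).$$
Equivalently, the heat bath Glauber dynamics for $\pi^\omega_\Lambda$ has relaxation time at most $C|\Lambda|$.

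We need only two facts about cell-like spaces. Both are classical, the second being a case of Borsuk's homotopy extension theorem.

**Observation 5.** *Let $K$ be a nonempty closed subset of a compact metrizable space $Y$.*

*(a) If, for every open $O\supseteq K$, the inclusion $K\to O$ is homotopic to a constant, then $K$ is cell-like.*

*(b) If $K$ is cell-like and $U\subseteq\mathbb R^k$ is open, then every continuous $g:K\to U$ extends to a continuous map $Y\to U$.*

*Proof.* For (a), extend a given $g:K\to U$ to $\bar g:Y\to\mathbb R^k$ by Tietze's theorem. Compose $\bar g$ with a contraction of $K$ inside $O=\bar g^{-1}(U)$.

For (b), take a homotopy $h:K\times[0,1]\to U$ from a constant to $g$. By Tietze's theorem it extends to $\bar h:Y\times[0,1]\to\mathbb R^k$, still constant at time $0$. The set $O$ of points $y$ with $\bar h(\{y\}\times[0,1])\subseteq U$ is open and contains $K$. Choose a continuous $t:Y\to[0,1]$ equal to $1$ on $K$ and $0$ outside $O$. Then $y\mapsto\bar h(y,t(y))$ is the required extension. □

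For local $f$, let $\delta_jf$ be the largest change in $f$ caused by changing the spin at $j$, and let $\delta f=(\delta_jf)_{j\in V}$. The next lemma is known. Part (a) is Dobrushin's comparison estimate [9, 12], and part (b) is the usual martingale consequence (compare [18]). It applies to finite graphs as well.

**Lemma 6.** *Suppose $\|R\|\le1-\varepsilon$, and let $D=\sum_{k\ge0}R^k$. Let $f$ be local and $\Lambda$ finite.*

*(a) $\delta_j(\pi_\Lambda f)$ is zero for $j\in\Lambda$, and at most $(D^{\mathsf T}\delta f)_j$ for $j\notin\Lambda$.*

*(b) $\operatorname{Var}_{\pi^\omega_\Lambda}(f)\le\kappa\,\varepsilon^{-2}\|\delta f\|_2^2$ with $\kappa=1/4$. For a hard core model with all fugacities at most $\lambda$, one may take $\kappa=\lambda$.*

*Proof.* The first assertion of (a) is clear. For the second, we may assume $\Lambda\neq\emptyset$. Let $\omega,\omega'$ differ only at $j\notin\Lambda$. Run the Glauber dynamics for $\pi_\Lambda^\omega$ and $\pi_\Lambda^{\omega'}$ from stationarity, updating the same site in both and coupling the new spins maximally. A limit of time averages gives a coupling $(X,Y)$ of the two measures which is invariant under the coupled chain.

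Put $p_i=\mathbf{Pr}(X_i\ne Y_i)$. Invariance and the triangle inequality give $p_i\le(Rp)_i$ for $i\in\Lambda$. Hence $p\le Rp+e_j$, where $e_j$ is the unit vector at $j$. Iterating yields $p\le De_j$, so
$$|\pi^\omega_\Lambda(f)-\pi^{\omega'}_\Lambda(f)|\le\sum_ip_i\,\delta_if\le(D^{\mathsf T}\delta f)_j.$$

For (b), write $\Lambda=\{v_1,\dots,v_n\}$ and $W_i=\{v_1,\dots,v_i\}$. By the law of total variance,
$$\operatorname{Var}_{\pi_\Lambda^\omega}(f)=\sum_{i=1}^n\int\operatorname{Var}_{\pi^\xi_{W_i}}(\pi_{W_{i-1}}f)\,\pi^\omega_\Lambda(d\xi).$$
Under $\pi^\xi_{W_i}$, the function $\pi_{W_{i-1}}f$ depends only on the spin at $v_i$. By (a), its variance is at most $\kappa\,(D^{\mathsf T}\delta f)_{v_i}^2$. In the hard core case this uses that $v_i$ is occupied with probability at most $\lambda$. Sum over $i$, and use $\|D\|\le1/\varepsilon$. □

Call $\nu\in\mathcal P$ *$C$-concentrated* if $\operatorname{Var}_\nu(f)\le C\|\delta f\|_2^2$ for all local $f$. This property passes to limits. Product measures are $1$-concentrated, by the Efron–Stein inequality.

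**Lemma 7.** *Suppose $\|R\|\le1-\varepsilon$. Then every pure phase is $\varepsilon^{-2}$-concentrated. Moreover, if $\Lambda_n\uparrow V$ and the measures $\nu_n$ are all $C$-concentrated, then every limit point of $\nu_n\pi_{\Lambda_n}$ is a pure phase.*

*Proof.* The first claim follows from (G3) and Lemma 6(b). For the second, Lemma 6 gives
$$\operatorname{Var}_{\nu_n\pi_{\Lambda_n}}(f)=\int\operatorname{Var}_{\pi^\omega_{\Lambda_n}}(f)\,\nu_n(d\omega)+\operatorname{Var}_{\nu_n}(\pi_{\Lambda_n}f)\le C'\|\delta f\|_2^2,$$
where $C'=(C+1)/\varepsilon^2$. So a limit point $\mu$ is a $C'$-concentrated Gibbs measure. For local $f$, Lemma 6(a) now gives
$$\operatorname{Var}_\mu(\pi_{\Lambda_n}f)\le C'\sum_{j\notin\Lambda_n}(D^{\mathsf T}\delta f)_j^2\longrightarrow0,$$
because $D^{\mathsf T}\delta f\in\ell_2$. By reverse martingale convergence, the conditional expectation of $f$ given the tail $\sigma$-field is constant. Local functions are dense in $L^2(\mu)$, so the tail is trivial. □

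**Theorem 8.** *For a permissive spin system with $\|R\|<1$, the space $\mathcal E$ is cell-like.*

*Proof.* Write $\|R\|=1-\varepsilon$ and fix $\Lambda_n\uparrow V$. Pure phases are fixed by every $\pi_{\Lambda_n}$, so Lemma 7 shows that a limit of pure phases is pure. Thus $\mathcal E$ is compact.

Fix a configuration $\tau$. Let $N_t$ be the kernel which, independently at each site $v$, overwrites the spin by $\tau_v$ with probability $t$. Each $N_t(\omega,\cdot)$ is a product measure, and $\delta_j(N_tf)\le\delta_jf$. By the law of total variance, $\mu N_t$ is $(1+\varepsilon^{-2})$-concentrated for all $\mu\in\mathcal E$ and $t\in[0,1]$. Define
$$h_n(\mu,t):=\mu N_t\pi_{\Lambda_n}.\tag{1}$$
This is a continuous map $\mathcal E\times[0,1]\to\mathcal P$, with $h_n(\mu,0)=\mu$ and $h_n(\mu,1)=\pi_{\Lambda_n}^\tau$.

Let $O\supseteq\mathcal E$ be open. If every $h_n$ took a value outside $O$, these values would have a limit point outside $O$, contrary to Lemma 7. So some $h_n$ contracts $\mathcal E$ inside $O$, and Observation 5(a) applies. □

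**Remark 9.** The constant $1$ is sharp. Consider the Ising chain on $\{1,2,\dots\}$ with edge weights $\exp(i\,\sigma_i\sigma_{i+1})$, an instance of the examples in [14, Section 6.1]. Its influences are
$$R_{i,i\pm1}=\tfrac12\big(\tanh(2i-1)\pm\tanh1\big)\le\tfrac12(1\pm\tanh1),$$
so $\|R\|\le1$. Under $\pi^\omega_{\{1,\dots,n\}}$, the mean of $\sigma_1$ is $\omega_{n+1}\prod_{i\le n}\tanh i$. By (G3), every pure phase therefore gives $\sigma_1$ the mean $\pm\prod_{i\ge1}\tanh i\neq0$. Both signs occur by symmetry, so $\mathcal E$ is disconnected.

In this example, conjugation by a diagonal matrix shows that every finite principal submatrix of $R$ has largest eigenvalue at most $1/\cosh1<0.65$. So the operator norm in Theorem 8 cannot be replaced by these eigenvalues. The two quantities agree for symmetric matrices, but not in general [10].

For systems with bounded degrees and weights, the reason for rapid mixing turns out not to matter. In the next proof we fix the boundary spins one at a time, and show that no single step can change the phase.

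**Theorem 10.** *For a permissive spin system with maximum degree $\Delta<\infty$, bounded weights and a uniform spectral gap, the space $\mathcal E$ is cell-like.*

*Proof.* Let $C$ be as in Definition 4. Let $\mathcal M$ be the closed set of measures $\nu$ such that, for all local $f$,
$$\operatorname{Var}_\nu(f)\le C\sum_{v\in V}\nu\big((f-\pi_vf)^2\big).\tag{2}$$
The sum has finitely many nonzero terms. The set $\mathcal M$ contains every $\pi^\omega_\Lambda$ with $\omega$ feasible, and conditioning such a measure on some of its spins gives another measure of the same form. By (G3), $\mathcal M$ therefore contains every pure phase, and every pure phase conditioned on a finite pattern of positive probability.

*Step 1: Gibbs measures in $\mathcal M$ are pure.* Let $\mu\in\mathcal M$ be Gibbs. Each $\pi_v$ is an orthogonal projection in $L^2(\mu)$, so $\mathcal L=\sum_v(I-\pi_v)$ is a symmetric operator on the local functions. Suppose $f$ depends on $s$ sites. Then $(I-\pi_v)f$ vanishes unless $v$ is one of them, and it depends on at most $s+\Delta$ sites. Hence
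$$\|\mathcal L^kf\|\le\prod_{i=0}^{k-1}(s+i\Delta)\,\|f\|\le k!\,(s+\Delta)^k\|f\|.$$
Thus local functions are analytic vectors for $\mathcal L$. By Nelson's theorem [22, Theorem X.39], a symmetric operator with a dense set of analytic vectors is essentially self-adjoint. So $\mathcal L^*$ is the closure of $\mathcal L$.

If $T$ is a tail event, then $\pi_v1_T=1_T$ for all $v$, and so $\mathcal L^*1_T=0$. There are therefore local functions $f_n$ with $f_n\to1_T$ and $\mathcal Lf_n\to0$ in $L^2(\mu)$. By (2), $\operatorname{Var}_\mu(f_n)\le C\langle f_n,\mathcal Lf_n\rangle\to0$, so $T$ is trivial. It follows that $\mathcal E$ is the set of Gibbs measures in $\mathcal M$, which is compact.

*Step 2: a lower bound on marginals.* Fix a feasible $\tau$. We claim there is $c>0$ such that, for every Gibbs measure $\mu$, finite $W$ and $v\notin W$,
$$\mu(\sigma=\tau\text{ on }W\cup\{v\})\ge c\,\mu(\sigma=\tau\text{ on }W).\tag{3}$$
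Let $B$ consist of $v$ and its neighbors outside $W$, and let $\omega$ agree with $\tau$ on $W$. Give $v$ the spin $\tau_v$. By permissiveness, we can then fill in $B\setminus\{v\}$ so that all cliques meeting it have positive weight. Any other clique meeting $B$ lies in $W\cup\{v\}$, and has positive weight since $\tau$ is feasible.

So $\pi^\omega_B(\sigma_v=\tau_v)$ is positive, and hence at least a constant $c$ depending only on $\Delta$, $b$ and $|Q|$. Now (3) follows from $\mu=\mu\pi_B$.

*Step 3: the contraction.* Fix $\Lambda_n\uparrow V$. For a given $n$, list the sites outside $\Lambda_n$ with a neighbor in $\Lambda_n$ as $v_1,\dots,v_r$. For $\mu\in\mathcal E$ put
$$\mu_i=\mu(\,\cdot\mid\sigma=\tau\text{ on }\{v_1,\dots,v_i\})\quad(0\le i\le r),\qquad\mu_{r+1}=\pi^\tau_{\Lambda_n}.$$
By (3), these measures are well defined and continuous in $\mu$. They lie in $\mathcal M$ and are fixed by $\pi_{\Lambda_n}$. Let $h_n(\mu,\cdot)$ be the piecewise linear path through $\mu_0,\dots,\mu_{r+1}$. It starts at $\mu$, and its endpoint does not depend on $\mu$.

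Suppose each $h_n$ takes a value outside an open set $O\supseteq\mathcal E$, on a segment between consecutive corners $\nu_n,\nu_n'$. Pass to a subsequence with $\nu_n\to\nu$ and $\nu_n'\to\nu'$. Both limits are pure, by (G1) and Step 1. For each $n$, either $\nu'_n\le\nu_n/c$ by (3), or the segment is the last one, in which case $\nu_n$ and $\nu'_n$ have the same marginal on $\Lambda_n$. Hence $\nu'\le\nu/c$, and (G2) gives $\nu'=\nu$.

The segments thus converge to a point of $O$, a contradiction. Observation 5(a) completes the proof. □

## 3 The Construction

In the hard core model, configurations are independent sets, weighted by the product of the fugacities of their occupied sites. This section proves the converse of Theorems 8 and 10.

**Theorem 11.** *Let $K$ be cell-like and $0<\lambda\le10^{-6}$. There is a connected infinite graph of maximum degree at most $201/\lambda$ on which the hard core model with fugacity $\lambda$ has $\|R\|\le40\sqrt\lambda$ and $\mathcal E$ homeomorphic to $K$.*

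The graph is a chain of finite stages, each built from two kinds of parts. Trees compute continuous functions, but need many independent copies of each argument. A second gadget, which we call a splitter, supplies these copies, and forces them to agree whatever the boundary condition.

Throughout, let
$$\ell=\lfloor1/\lambda\rfloor,\qquad m=100\ell,\qquad\phi(s)=\ln(1+\lambda e^{-s}).$$
Then $m\lambda\le100$, and for $s\ge0$,
$$0.999\,e^{-s}\le\ell\phi(s)\le e^{-s},\qquad|\ell\phi'(s)|\le\frac1{1+\lambda}.\tag{4}$$

**Observation 12.** *Suppose a graph can be oriented with in-degrees at most $2m$ and out-degrees at most $2$. Then any hard core model on it with fugacities at most $\lambda$ has $\|R\|\le40\sqrt\lambda<1/2$.*

*Proof.* We have $R\le\lambda A$ entrywise, where $A$ is the adjacency matrix. By [15, Theorem 16], a finite graph with degrees at most $\Delta$ and an orientation with out-degrees at most $r\le\Delta/2$ has $\|A\|\le2\sqrt{r(\Delta-r)}$. Here this gives $\|A\|\le4\sqrt m\le40/\sqrt\lambda$. For an infinite graph, take the supremum over finite subgraphs. □

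**Definition 13.** A *signal* on a finite set $S$ is a nonzero function $w:\{0,1\}^S\to[0,\infty)$, considered up to a positive factor. We write $1_y$ for the indicator of $y\in\{0,1\}^S$. The *product signal with loads* $s\in\mathbb R^S$ is
$$\langle s\rangle(y)=\prod_{v\in S}(\lambda e^{-s_v})^{y_v}.$$
A *gadget* is a finite graph $H$ with two disjoint independent sets, the *inputs* $I$ and the *outputs* $O$. It turns a signal $w$ on $I$ into the signal
$$(Hw)(y)=\sum_{\sigma:\ \sigma_O=y}w(\sigma_I)\,\lambda^{|\sigma\setminus I|}$$
on $O$, where $\sigma$ runs over independent sets of $H$.

Identifying the outputs of one gadget with the inputs of another composes these maps. We measure errors in Hilbert's projective metric,
$$d(w,w')=\inf\{a\ge0:\ cw'\le w\le e^acw'\text{ for some }c>0\}.$$
This distance does not increase under nonnegative linear maps, such as gadgets and taking marginals. It is subadditive over products of signals on disjoint sets, and it bounds the variation distance between the normalized signals. Also
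$$d(\langle s\rangle,\langle s'\rangle)=\|s-s'\|_1.$$

A *formula* in variables $x_1,\dots,x_k$ is a finite rooted tree with at most $2m$ children per node, in which some non-root leaves are labeled by variables. Labels may repeat. A leaf labeled $x_i$ has load $x_i$. Every other node has load $\sum\phi(s)$, summed over the loads $s$ of its children. The *value* of the formula is the load of its root.

Regard the labeled leaves as inputs and the root as output. The usual recursion for occupation ratios on a tree is $r_u=\lambda\prod_v(1+r_v)^{-1}$. Substituting $r=\lambda e^{-s}$ shows that a formula turns a product signal into the signal whose load is its value.

The next lemma says that formulas are universal approximators. For constant functions, refinement by contracting maps is familiar from gadget constructions such as [2]. The passage to general functions follows the lattice proof of the Stone–Weierstrass theorem.

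**Lemma 14.** *Let $X=[0,100]^k$. Every continuous $g:X\to[1,10]$ is a uniform limit of formulas in which all $k$ variables occur.*

*Proof. Step 1: coarse approximation suffices.* Let $\mathcal C$ be the class of constant functions, or of all continuous functions, from $X$ to $[1,10]$. Suppose that for each $g\in\mathcal C$ there is a formula $F_0$, with at most $m$ children at its root, such that
$$0.05\le g-F_0\le0.35\quad\text{on }X.\tag{5}$$
By (4), $\ell\phi$ maps $[1,3]$ homeomorphically onto an interval containing $[0.05,0.35]$. So $g=F_0+\ell\phi(\tilde g)$ for some $\tilde g\in\mathcal C$. If a formula approximates $\tilde g$ within $\theta$, then attaching $\ell$ copies of it to the root of $F_0$ approximates $g$ within $\theta/(1+\lambda)$.

Any fixed formula is within a bounded distance of all of $\mathcal C$. Starting from one and iterating, we approximate every $g\in\mathcal C$ arbitrarily well, with at most $m+\ell$ children at the root. If the starting formula contains all the variables, so do these approximations.

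*Step 2: constants.* For constant $g$, a root with a suitable number of unlabeled leaves satisfies (5), since each leaf adds $\ln(1+\lambda)$. So every constant in $[1,10]$ is approximable by formulas without variables.

*Step 3: Boolean operations.* Call a load *low* if it is at most $0.01$, and *high* if it is at least $10$. Call a pair $(A,B)$ of subsets of $X$ *separated* if some formula is low on $A$ and high on $B$.

Consider a new root whose children are $m$ copies of each of two formulas. If both are high, its load is at most $200e^{-10}$, which is low. If at least one is low, its load is high. Hence if $(A,B)$ and $(A',B')$ are separated, so is $(B\cap B',A\cup A')$. By repeating this operation, so are
$$(B,A),\qquad(A\cup A',B\cap B'),\qquad(A\cap A',B\cup B').\tag{6}$$

*Step 4: thresholds.* Placing $m$ copies of a formula under a new root applies $\Phi=m\phi$ to its value. The map $\Phi$ is decreasing, sends low loads to high ones and high loads to low ones, and has a fixed point $s^*\in(2,5)$. Let $\Psi=\Phi\circ\Phi$. Since $|\Phi'|\ge\Phi/(1+\lambda)$, any fixed point $s\in[0.02,5]$ of $\Psi$ satisfies
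$$\Psi'(s)\ge\frac{s\,\Phi(s)}{(1+\lambda)^2}\ge99\,se^{-s}>1.$$
So $s^*$ is the only such fixed point, and $\Psi(s)<s$ on $[0.02,s^*)$. Under iteration of $\Psi$, any load below $s^*$ therefore drops below $0.02$, and is low from the next step on. Applying $\Phi$, we see that any load above $s^*$ eventually stays high.

Let $0\le a<b\le100$. By Step 2, there is a constant formula whose value $c$ satisfies $c+\phi(b)<s^*<c+\phi(a)$. Attach a leaf labeled $x_i$ to its root, obtaining $c+\phi(x_i)$. Applying the increasing map $\Psi$ sufficiently often shows that $(\{x_i\ge b\},\{x_i\le a\})$ is separated.

*Step 5: closed sets.* Let $A,B\subseteq X$ be disjoint and closed. If either is empty, a constant formula separates them. Otherwise, by Step 4 and (6), any $x\in A$ and $y\in B$ have separated neighborhoods. Compactness of $B$ and the third rule in (6) separate a neighborhood of $x$ from $B$. Compactness of $A$ and the second rule then separate $A$ from $B$.

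*Step 6: general functions.* Given a continuous $g$, let $u=g-0.2$. For $1\le j\le10\ell$, take a formula $T_j$ which is low on $\{u\ge j/\ell\}$ and high on $\{u\le(j-1)/\ell\}$. Place these under a new root, to get $F_0=\sum_j\phi(T_j)$.

At any point, each of the first $\lfloor\ell u\rfloor$ terms lies in $[0.989/\ell,1/\ell]$. The next is at most $1/\ell$, and each remaining term is at most $e^{-10}/\ell$. Thus
$$0.989\,(u-1/\ell)\le F_0\le u+1/\ell+10e^{-10}.$$
Since $u\le9.8$, this implies (5), and Step 1 finishes the proof. □

We turn to the splitter. Let $B_t$ be the graph with levels $L_i=[m]^{t-i}\times\{0,1\}^i$ for $0\le i\le t$, and edges
$$(a_1,\dots,a_{t-i};\,b_1,\dots,b_i)\ \sim\ (a_1,\dots,a_{t-i-1};\,b_1,\dots,b_i,b),\qquad b\in\{0,1\},\ \ 0\le i<t.$$
This is a finite piece of a Diestel–Leader graph [8]. A vertex has $m$ neighbors in the previous level and two in the next, when those levels exist, so Observation 12 applies.

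The inputs are $L_0$. Given $M\ge1$, fix $j$ with $2^j\ge M$. For $t\ge2j$, take as outputs $M$ vertices of $L_t$ whose first $j$ bits form distinct strings. Gadgets with nearly independent terminals are also central to Sly's hardness proof [24]; ours must transmit a real number.

**Lemma 15.** *Let $M\ge1$ and $\eta>0$. For all sufficiently large even $t$, the following hold, where $\mathbf 1$ denotes an all-ones vector.*

*(a) For every $y\in\{0,1\}^{L_0}$ there is $x\in[0,100]$ with $d(B_t1_y,\langle x\mathbf 1\rangle)\le\eta$.*

*(b) There is a continuous injection $\chi:[1,2]\to[1,10]$ with $d(B_t\langle\chi(x)\mathbf 1\rangle,\langle x\mathbf 1\rangle)\le\eta$ for all $x\in[1,2]$.*

*Proof.* Let the input signal $w$ be $1_y$, or $\langle s\mathbf 1\rangle$ with $s\in[1,10]$. After normalization, $B_tw$ is the law of the outputs in a hard core model on $B_t$, whose inputs are either fixed to $y$ or given fugacity $\lambda e^{-s}$.

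Complementing the bit $b_i$ wherever it occurs is an automorphism of $B_t$ which fixes every input. These automorphisms generate a group that is transitive on $L_t$. So all outputs have the same occupation probability $p$. Write $p/(1-p)=\lambda e^{-x}$. Then $e^{-x}$ is the probability that the $m$ neighbors of an output are all vacant, given that the output is vacant. This is at least $(1+\lambda)^{-m}$, so $x\in[0,100]$.

A path between two outputs must reach a level below $L_j$, so has length at least $t$. Since $\|R\|\le1/2$, distinct outputs $u,v$ have $D_{uv}\le2^{1-t}$. By Lemma 6(a), the occupation probability of an output, conditioned on any values of other outputs, is within $M2^{1-t}$ of $p$. As $p$ is bounded away from $0$ and $1$, the chain rule shows that
$$d(B_tw,\langle x\mathbf 1\rangle)\to0\quad\text{as }t\to\infty,$$
uniformly over our input signals. This proves (a).

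For (b), write $x=\psi(s)$ when $w=\langle s\mathbf 1\rangle$. The function $\psi$ is real analytic. Exchanging the two spins on odd levels gives a measure satisfying the FKG lattice condition, so occupations on even levels are positively correlated. For an output $u$ we get $dp/ds=-\sum_{v\in L_0}\operatorname{Cov}(\sigma_u,\sigma_v)\le0$, so $\psi$ is nondecreasing. It suffices to prove
$$\psi(1)\le1,\qquad\psi(10)\ge2,\tag{7}$$
for then $\psi$ is strictly increasing, and we may take $\chi=\psi^{-1}$ on $[1,2]$.

Call a site *unblocked* if it has no occupied neighbor. By symmetry, all sites of $L_i$ have the same probability $p_i$ of being occupied, and the same probability $q_i$ of being unblocked. If $\lambda_i$ is their fugacity, then $p_i=q_i\lambda_i/(1+\lambda_i)$. Call level $i$ *sparse* if $mp_i\le0.01$, and *dense* if $q_i\ge0.9$ and $\lambda_i\ge\lambda/e$. Level $0$ is dense when $s=1$, since $q_0\ge1-2\lambda$. It is sparse when $s=10$.

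A sparse level is followed by a dense one, because $q_{i+1}\ge1-mp_i-2\lambda$.

Now suppose level $i$ is dense. Fix a site of $L_{i+1}$, and let $W$ be its set of $m$ neighbors in $L_i$. Let $Z$ count the unblocked sites of $W$, so that $\mathbf EZ\ge0.9m$. The sites of $W$ share their two neighbors in the next level, and have disjoint neighborhoods in the previous one. Hence $\|\delta Z\|_2^2\le2m^2+m^2$. Lemma 6(b), with $\varepsilon=1/2$, gives $\operatorname{Var}Z\le12\lambda m^2$. By Chebyshev's inequality, $\mathbf{Pr}(Z\le m/2)\le75\lambda$.

Given the spins outside $W$, the probability that $W$ is vacant is $(1+\lambda_i)^{-Z}$. Therefore
$$mp_{i+1}\le m\lambda\,\mathbf E(1+\lambda_i)^{-Z}\le100\big(75\lambda+e^{-m\phi(1)/2}\big)\le100\,(75\lambda+e^{-18})<0.01.$$
So a dense level is followed by a sparse one.

Since $t$ is even, level $t$ is dense for $s=1$ and sparse for $s=10$. In the first case $p\ge0.9\lambda/(1+\lambda)$, and in the second $p\le\lambda/9000$. These bounds imply (7). □

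Combining the two lemmas gives one stage of the construction.

**Proposition 16.** *Let $S$ be finite and nonempty, let $F:[0,1]^k\to[1,10]^S$ be continuous with $k\geq 1$, and let $\eta>0$. There are a gadget $H$ with outputs $S$ and inputs $S'$, and a continuous injection $\iota:[0,1]^k\to[1,10]^{S'}$, such that:*

*(a) for every $y\in\{0,1\}^{S'}$ there is $z\in[0,1]^k$ with $d(H1_y,\langle F(z)\rangle)\le\eta$;*

*(b) $d(H\langle\iota(z)\rangle,\langle F(z)\rangle)\le\eta$ for every $z\in[0,1]^k$.*

*The graph $H$ is connected. It has an orientation as in Observation 12 in which inputs have in-degree zero and outputs have out-degree zero.*

*Proof.* Let $r:[0,100]^k\to[0,1]^k$ subtract $1$ from each coordinate and truncate the result to $[0,1]$. For each $v\in S$, use Lemma 14 to choose a formula rooted at $v$ which approximates $F_v\circ r$ within $\eta/(2|S|)$.

Let $M_i\ge1$ be the total number of leaves labeled $x_i$. Identify these leaves with the outputs of a splitter from Lemma 15 with $M_i$ outputs and accuracy $\eta/(2k)$, and let $\chi_i$ be its injection. Let $S'$ be the union of the inputs of the $k$ splitters. Let $\iota(z)$ equal $\chi_i(1+z_i)$ on the inputs of the $i$th splitter.

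In both (a) and (b), the signal on the labeled leaves is within $\eta/2$ of the product signal given by some values $x\in[0,100]^k$ of the variables. In case (b), $r(x)=z$. The formulas turn this product signal into one within $\eta/2$ of $\langle F(r(x))\rangle$, which proves both claims.

Each splitter is connected and meets every formula, so $H$ is connected. Orient the splitters towards higher levels and the formulas towards their roots. □

It remains to chain the stages. The way accuracies are chosen below is modeled on Brown's approximation theorem for inverse limits [5].

*Proof of Theorem 11.* Embed $K$ in the Hilbert cube $Y=[0,1]^{\mathbb N}$. For $n\ge0$ we construct a finite set $S_n$, a continuous map $g_n:K\to[1,10]^{S_n}$, a number $\eta_n>0$, and a gadget $H_n$ with inputs $S_{n+1}$ and outputs $S_n$. They will have these properties.

* **(P1)** The value $g_n(z)$ determines the coordinates $z_1,\dots,z_n$.
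* **(P2)** If $\|g_n(z)-g_n(z')\|_1\le4\eta_n$, then $|z_i-z'_i|\le2^{-n}$ for all $i\le n$. Also $\eta_n\le\eta_{n-1}/2$ for $n\ge1$.
* **(P3)** For every $y\in\{0,1\}^{S_{n+1}}$ there is $z\in K$ with $d(H_n1_y,\langle g_n(z)\rangle)\le\eta_n$.
* **(P4)** For every $z\in K$, $d(H_n\langle g_{n+1}(z)\rangle,\langle g_n(z)\rangle)\le\eta_n$.

Let $S_0$ be a single site and $g_0\equiv1$. Given $g_n$ satisfying (P1), compactness of $K$ lets us choose $\eta_n$ satisfying (P2).

Let $U$ be the open $\eta_n/2$-neighborhood of $g_n(K)$ in the $\ell_1$ norm. Since $K$ is cell-like, Observation 5(b) extends $g_n$ to a map $\hat g:Y\to U$. Truncating coordinates to $[1,10]$ does not increase the distance to $g_n(K)$, so we may assume $\hat g$ also takes values in $[1,10]^{S_n}$. By uniform continuity, there is $k\ge n+1$ such that
$$F(z_1,\dots,z_k):=\hat g(z_1,\dots,z_k,0,0,\dots)$$
is within $\eta_n/2$ of $\hat g(z)$ for all $z\in Y$.

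Apply Proposition 16 to $F$ with accuracy $\eta_n/2$, obtaining $H_n$, $S_{n+1}$ and $\iota$. Set $g_{n+1}(z)=\iota(z_1,\dots,z_k)$. Property (P3) holds because $F$ takes values in $U$. Property (P4) holds by the choice of $k$. Finally, (P1) holds for $n+1$ because $\iota$ is injective.

Let $G$ be the union of the $H_n$, glued along the sets $S_n$. It is connected, has degrees at most $2m+2\le201/\lambda$, and satisfies Observation 12. We now identify its pure phases.

Let $V_n$ consist of $S_0$ and the vertices of $H_0,\dots,H_{n-1}$, and let $\Lambda_n=V_n\setminus S_n$. Then $\Lambda_n\uparrow V$, and all neighbors of $\Lambda_n$ lie in $V_n$. For a signal $w$ on $S_n$, let $P_n[w]$ be the distribution on independent subsets $\sigma$ of $V_n$ proportional to $w(\sigma_{S_n})\lambda^{|\sigma\cap\Lambda_n|}$. From the definitions,
$$P_{n+1}[w]\big|_{V_n}=P_n[H_nw],\qquad d(P_n[w],P_n[w'])=d(w,w').\tag{8}$$
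The second identity uses that $S_n$ is an independent set.

For $z\in K$, let $\nu^z_n=P_n[\langle g_n(z)\rangle]$. We also regard it as an element of $\mathcal P$, with all sites outside $V_n$ vacant. By (P4) and (8), the marginal of $\nu^z_{n+1}$ on $V_n$ is within $\eta_n$ of $\nu_n^z$. So $\nu^z_n$ converges to a measure $\mu^z$, with
$$d\big(\mu^z|_{V_n},\nu^z_n\big)\le\sum_{i\ge n}\eta_i\le2\eta_n.\tag{9}$$
The convergence is uniform in $z$, so $z\mapsto\mu^z$ is continuous.

*Each $\mu^z$ is pure.* The measure $\nu^z_n$ is a hard core measure on $V_n$ with fugacities at most $\lambda$. It is $1$-concentrated, by Observation 12 and Lemma 6(b). It is also fixed by $\pi_{\Lambda_n}$, so Lemma 7 applies.

*The map is injective.* If $\mu^z=\mu^{z'}$, then (8) and (9) give $\|g_n(z)-g_n(z')\|_1\le4\eta_n$ for every $n$. By (P2), $z=z'$.

*The map is onto $\mathcal E$.* Let $\mu$ be pure. By (G3), $\mu=\lim_n\pi^\omega_{\Lambda_{n+1}}$ for some $\omega$. The marginal of $\pi^\omega_{\Lambda_{n+1}}$ on $V_n$ is $P_n[H_n1_y]$, where $y=\omega_{S_{n+1}}$. By (P3), (8) and (9), it is within $3\eta_n$ of $\mu^{z(n)}|_{V_n}$ for some $z(n)\in K$. So $\mu^{z(n)}\to\mu$, and $\mu=\mu^z$ for any limit point $z$ of the $z(n)$.

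A continuous bijection from a compact space to a metrizable space is a homeomorphism. □

*Proof of Theorem 1.* Theorem 11 shows that statement 1 implies statement 4, which plainly implies statement 2. Statement 4 also implies statement 3. Indeed, by [15, Theorem 6], when $\|R\|\le1-\varepsilon$ the dynamics in a region $\Lambda$ is within variation distance $|\Lambda|(1-\varepsilon/|\Lambda|)^T$ of stationarity after $T$ steps. So its spectral gap is at least $\varepsilon/|\Lambda|$. Finally, Theorems 8 and 10 show that statements 2 and 3 each imply statement 1. □

## 4 Applications

Connectedness alone has strong consequences. In a system with a plus phase and a minus phase, for instance, it produces pure phases with every intermediate magnetization at a given site.

**Corollary 17.** *Under the hypotheses of Theorem 8 or Theorem 10, either the Gibbs measure is unique or there are exactly $2^{\aleph_0}$ pure phases. Moreover, for every local $f$ and every Gibbs measure $\mu$, some pure phase $\nu$ has $\nu(f)=\mu(f)$.*

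*Proof.* A connected compact metrizable space with more than one point has cardinality $2^{\aleph_0}$. If there is only one pure phase, the Krein–Milman theorem gives uniqueness. The values $\nu(f)$ for $\nu\in\mathcal E$ form an interval. It contains the maximum and minimum over all Gibbs measures, since these are attained at extreme points. □

**Corollary 18.** *Let $G$ be an infinite graph of maximum degree $\Delta$, whose adjacency matrix has operator norm $\rho$. Then $\mathcal E$ is cell-like, and the conclusions of Corollary 17 hold, for:*

* *the hard core model with $\lambda\rho<1+\lambda$;*
* *the Ising model with $\beta\ge0$ and $\rho\tanh\beta<1$;*
* *proper $k$-colorings with $k>\Delta+\rho$.*

*If $G$ is planar and $\Delta\ge6$, one may replace $\rho$ by $2\sqrt{3(\Delta-3)}$.*

*Proof.* In the three cases, $R$ is at most the adjacency matrix times $\lambda/(1+\lambda)$, $\tanh\beta$ and $1/(k-\Delta)$ respectively [15, Observations 10–12]. The planar bound on $\rho$ is [15, Corollary 17]. Apply Theorem 8. □

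Read in the opposite direction, Theorem 10 is a topological obstruction to optimal relaxation. It needs no assumption on the growth or symmetry of the graph.

**Corollary 19.** *Consider a permissive system with bounded degrees and bounded weights. If $\mathcal E$ is not cell-like, for example if it is countable with at least two points, then there are finite regions $\Lambda_n$ and feasible boundary conditions whose relaxation times, divided by $|\Lambda_n|$, tend to infinity.*

Lastly, Theorem 11 provides phase transitions of prescribed form. Take $K$ to be a cube or the pseudo-arc.

**Corollary 20.** *Let $0<\lambda\le10^{-6}$. For each integer $r\ge1$ there is a connected bounded-degree graph on which the hard core model with fugacity $\lambda$ has $\|R\|<1$ and $\mathcal E$ homeomorphic to $[0,1]^r$. There is another such graph on which $\|R\|<1$ and there are continuum many pure phases, but every continuous path of pure phases is constant.*

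## 5 Further Discussion

The last example cannot be monotone. Suppose $\|R\|<1$, and the spins at each site are ordered so that the kernels $\pi_\Lambda$ preserve stochastic domination. For two spins, this covers Ising ferromagnets and the hard core model on bipartite graphs. Take $\tau$ in (1) to be the maximal configuration, so that each path $h_n(\mu,\cdot)$ is increasing.

Enumerate the sites as $v_1,v_2,\dots$, and metrize $\mathcal P$ by the transportation distance with cost $\sum_i2^{-i}1[\sigma_{v_i}\ne\sigma'_{v_i}]$. By monotone coupling, an increasing path has length at most $|Q|-1$. After reparametrization, the Arzelà–Ascoli theorem gives a limit path from $\mu$ to the maximal phase, and Lemma 7 places it in $\mathcal E$. So $\mathcal E$ is path-connected for such systems. We do not know exactly which spaces they realize.

The graphs of Section 3 are also far from homogeneous. Which cell-like spaces occur for an invariant system on a vertex-transitive graph? In particular, can $\mathcal E$ then have finite positive dimension?

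Finally, we made no attempt to optimize constants. Our graphs have $\lambda\Delta\le201$, while the hard core model has a unique Gibbs measure on every graph of maximum degree $\Delta$ when $\lambda$ is below the tree threshold, which is asymptotic to $e/\Delta$ [27]. In that regime the dynamics also has a uniform spectral gap [6], whereas just above the threshold it can be exponentially slow [21]. It would be interesting to know whether every cell-like space already appears, with a uniform spectral gap, as soon as the threshold is crossed.
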